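# A short proof of the convergence rate for wavelet-penalized functional regression under a trace condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Qi (2021) estimate a coefficient function in the Besov space $B^\alpha_{22}$ by least squares with a wavelet roughness penalty. They state the $L^2$ rate $O_p(\max\{n^{-1/2}(\log n)^{d_1},n^{-d_2}\})$ under two conditions given in a supplement. We obtain this rate from one linear identity and Markov's inequality. We assume a wavelet with more than $\alpha$ vanishing moments, mild moment bounds, and that the inverse penalized Gram operator has trace at most of the order of the squared rate. We verify the trace condition, with explicit exponents, for polynomially ill-posed designs and sufficiently large $\alpha$.

The supplement was not available to us, so we do not derive our conditions from the original ones. We show instead that the trace condition is necessary for the rate in a standard setting: i.i.d. predictors with bounded kurtosis and injective covariance, independent nondegenerate i.i.d. noise, and power-law tuning on nested wavelet spaces.

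**Key Words:** Besov space, convergence rate, functional linear regression, penalized least squares, wavelet basis.

## 1 Introduction

Spectra and other densely recorded curves can carry information at fine scales, and regression on such curves calls for penalties that tolerate rough coefficient functions. We consider the scalar-on-function model

$$
y_i=\mu+\int_0^1X_i(s)\beta(s)\,ds+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}
$$

Luo and Qi (2021) estimate $\beta$ by penalizing a weighted $\ell^2$ norm of its wavelet coefficients. Their main result, Theorem 3.1 in the manuscript version that we follow, states that for $\beta\in B^\alpha_{22}$,

$$
\|\beta-\hat\beta\|_{L^2}=O_p(r_n),\qquad r_n=\max\{n^{-1/2}(\log n)^{d_1},\,n^{-d_2}\}. \tag{1.2}
$$

Throughout, $d_1\ge0$ and $d_2>0$. Their result assumes tuning parameters of order $O(n^{-1})$, a prescribed growth of the finest resolution level, and two further hypotheses called Conditions 1 and 2.

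Rates for related estimators have been obtained in several ways. Hall and Horowitz (2007) work in the eigenbasis of the covariance operator. Yuan and Cai (2010) diagonalize the covariance and the penalty simultaneously. Comte and Johannes (2012) link the covariance to a fixed basis, and Mostafaiy (2026) uses an operator comparison. The closest work in spirit is the elementary analysis of ridge regression by Mourtada and Rosasco (2022). They bound the prediction error for bounded predictors using exchangeability, the Sherman–Morrison formula and operator convexity.

Our proof controls everything by one number $t_n$, the trace of the inverse penalized Gram operator. This simplifies the analysis in three ways. First, in $L^2$ loss the bias, the noise and the fluctuation of the sample covariance are all bounded in terms of $t_n$, so no separate sample-size condition arises. Second, Markov's inequality is the only probabilistic tool. Third, the proof needs no diagonalization and no relation between the eigenfunctions of the covariance and the wavelets.

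The individual devices are known. The trace bound on the variance and the variational treatment of the bias are classical; see Lemmas 1 and 4 of Mourtada and Rosasco (2022). Linearization about a population minimizer appears in Cox and O'Sullivan (1990). Multiplying the covariance error by a regularized inverse on one side only is used by Caponnetto and De Vito (2007) and, with second moments, by Lin et al. (2017). Our contribution is to combine these devices for the present estimator and to prove a converse.

There is one limitation. Conditions 1 and 2 and the original proof are in a supplement that we could not obtain. We therefore state our own conditions, and we cannot compare the two proofs line by line. The converse, Proposition 3.3, addresses the question of strength. For the standard random-design models and tunings described there, *any* hypotheses that yield (1.2) force our trace condition, with the same $d_1$ and $d_2$. Outside that setting we do not claim that our conditions contain the original ones.

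Section 2 defines and bounds $t_n$. Section 3 gives the identity, the rate and the converse, and Section 4 concludes. All remaining proofs follow in Sections S.1–S.3.

## 2 A trace measure for the penalized design

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. For operators, $\|\cdot\|$ is the operator norm, and $(g\otimes h)f=\langle h,f\rangle g$. The positive constants $c$ and $C$ do not depend on $n$.

Take an orthonormal Daubechies basis of $L^2(\mathbb R)$ with $M>\alpha>0$ vanishing moments. Let $\Psi$ list the restrictions to $[0,1]$ of the basis functions whose supports overlap this interval. A coefficient sequence $b=(a_0,b_0,b_1,\dots)$ consists of scaling coefficients $a_0$ and wavelet coefficients $b_j$ at each level $j$. Let $b_{\le j}$ be its truncation after level $j$, and set

$$
|b|_\alpha^2=\|a_0\|_2^2+\sum_{j\ge0}2^{2\alpha j}\|b_j\|_2^2 .
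$$

Restriction to $[0,1]$ cannot increase an $L^2$ norm, so

$$
\|\Psi^Tb\|\le\|b\|_2,\qquad \|\Psi^Tb-\Psi^Tb_{\le j}\|\le2^{-\alpha j}|b|_\alpha. \tag{2.1}
$$

The functions $\Psi^Tb_{\le j}$ form a space $V_j$ of dimension at most $C2^j$.

We use one standard fact about Besov spaces: for $0<\alpha<M$, the wavelet coefficients of a function in $B^\alpha_{22}(\mathbb R)$ have finite $|\cdot|_\alpha$ norm (Härdle et al., 1998, Chapter 9). Every $\beta\in B^\alpha_{22}$ on $[0,1]$ is the restriction of such a function. Hence

$$
\beta=\Psi^Tb^*\quad\text{for some }b^*\text{ with }|b^*|_\alpha<\infty. \tag{2.2}
$$

Let $V=V_{J_1}$, and let $\Pi$ be the orthogonal projection onto $V$. For deterministic $\lambda\ge0$ and $\kappa>0$, the penalty of Luo and Qi is

$$
\lambda\sum_{j=J_0}^{J_1}2^{2\alpha j}\|b_j\|_2^2+\kappa\|b\|_2^2,\qquad b=b_{\le J_1}. \tag{2.3}
$$

The restricted wavelets may be linearly dependent, so for $f\in V$ we let $P(f)$ be the minimum of (2.3) subject to $\Psi^Tb=f$. This is a squared quotient norm of a Euclidean space. Thus $P(f)=\langle f,Kf\rangle$ for a self-adjoint operator $K$ on $V$, and $P(f)\ge\kappa\|f\|^2$ by (2.1).

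Let $\Gamma$ be a bounded positive semidefinite operator, which will be the sample or population covariance. On $V$ define

$$
A=n\Pi\Gamma+K,\qquad Q(f)=\langle f,Af\rangle=n\langle f,\Gamma f\rangle+P(f).
$$

The operator $R=A^{-1}\Pi$ is self-adjoint on $L^2[0,1]$. Put

$$
t_n=\operatorname{tr}R,\qquad v_n=n\operatorname{tr}(R\Gamma R).
$$

Since $\|R\|\le t_n$ and $nR\Gamma R\preceq RAR=R$, we have

$$
\|f\|^2\le t_nQ(f)\quad(f\in V),\qquad v_n\le t_n. \tag{2.4}
$$

The following proposition bounds $t_n$ under two forms of polynomial ill-posedness. The second is an interpolation inequality of the kind used for regularization in Hilbert scales (Natterer, 1984).

**Proposition 2.1.** *Let $\rho\ge0$.*

*(a). If $\langle f,\Gamma f\rangle\ge c\,2^{-2\rho J_1}\|f\|^2$ for all $f\in V$, then $t_n\le C\,2^{(2\rho+1)J_1}/n$.*

*(b). Let $\alpha>1/2$, let $J_0$ be bounded, and let $\min(\lambda,\kappa)\ge cn^{-\gamma}$ for some $\gamma\ge0$. Suppose that*

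$$
\|f\|^2\le C\{u^{2\rho}\langle f,\Gamma f\rangle+u^{-2\alpha}|b|_\alpha^2\} \tag{2.5}
$$

*for all $u\ge1$ and all $f=\Psi^Tb$ with $b=b_{\le J_1}$. Then*

$$
t_n\le C\,n^{-1+(1+\gamma)(2\rho+1)/(2\alpha+2\rho)} .
$$

For an example, let $\Pi_j$ project onto $V_j$, with $\Pi_{-1}=0$. Suppose that $\Gamma\succeq c\sum_j2^{-2\rho j}(\Pi_j-\Pi_{j-1})$. Gaussian processes with such a covariance exist for every $\rho>1/2$. Then $\langle f,\Gamma f\rangle\ge c2^{-2\rho j}\|\Pi_jf\|^2$, which gives the hypothesis of (a). Choosing $2^j\le u<2^{j+1}$ and bounding $\|f-\Pi_jf\|$ by (2.1) gives (2.5).

## 3 Scalar-on-function regression

### 3.1 An identity for penalized least squares

Least squares with penalty (2.3) produces the function $\hat\beta$ that solves

$$
\min_{\nu\in\mathbb R,\ f\in V}\ \sum_{i=1}^n\{y_i-\nu-\langle X_i,f\rangle\}^2+P(f). \tag{3.1}
$$

Let

$$
\hat\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X),\qquad Z=\sum_{i=1}^n\varepsilon_i(X_i-\bar X).
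$$

After $\nu$ is eliminated, the normal equation is $n\Pi\hat\Sigma(\hat\beta-\beta)+K\hat\beta=\Pi Z$. Equivalently,

$$
A\hat\beta=\Pi\{n\Gamma\beta+Z-n(\hat\Sigma-\Gamma)(\hat\beta-\beta)\}.
$$

Set $\tilde\beta=nR\Gamma\beta$ and $\Delta=nR(\hat\Sigma-\Gamma)$. Applying $A^{-1}$ gives

$$
(I+\Delta)(\hat\beta-\beta)=(\tilde\beta-\beta)+RZ. \tag{3.2}
$$

### 3.2 Asymptotic result

**Condition A.** Given $X_1,\dots,X_n$, the errors are uncorrelated, with mean zero and variance at most $\sigma^2$.

**Condition B.** One of the following holds.

(i) The curves are fixed or random, with $\|\hat\Sigma\|=O_p(1)$. In this case we take $\Gamma=\hat\Sigma$.

(ii) The curves are i.i.d. copies of $X$, with mean zero, $E\|X\|^2<\infty$ and covariance $\Sigma$. For some constant $L$ and all $f$,

$$
E\{\|X\|^2\langle X,f\rangle^2\}\le L\,E\langle X,f\rangle^2.
$$

In this case we take $\Gamma=\Sigma$.

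**Condition C.** $t_n=O_p(r_n^2)$.

Case (i) includes every i.i.d. design with a finite second moment. Case (ii) makes $t_n$ deterministic. Its moment bound, used by Bach and Moulines (2013), holds for bounded and for Gaussian predictors.

**Theorem 3.1.** *Suppose that $\beta\in B^\alpha_{22}$ with $0<\alpha<M$. Let $J_0$ be bounded, $J_1/\{\log_2n/(2\alpha)\}\to d>1$, and $\lambda+\kappa=O(1)$. Under Conditions A, B and C,*

$$
\|\beta-\hat\beta\|=O_p\big(\max\{n^{-1/2},t_n^{1/2}\}\big)=O_p\big(\max\{n^{-1/2}(\log n)^{d_1},n^{-d_2}\}\big).
$$

The assumption $\lambda+\kappa=O(1)$ includes the original range $\lambda,\kappa=O(n^{-1})$, whether or not the sum of squares in (3.1) is divided by $n$. Inserting Proposition 2.1, with $2^{J_1}=n^{d/(2\alpha)+o(1)}$, replaces Condition C by conditions on the covariance and gives explicit exponents.

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1 other than Condition C. Then $\|\beta-\hat\beta\|=O_p(n^{-d_2})$ in each of the following cases.*

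*(a). The hypothesis of Proposition 2.1(a) holds with probability tending to one, and*

$$
0<d_2<\frac12-\frac{d(2\rho+1)}{4\alpha}.
$$

*(b). The hypotheses of Proposition 2.1(b) hold with probability tending to one, and*

$$
d_2=\frac12-\frac{(1+\gamma)(2\rho+1)}{4(\alpha+\rho)}>0.
$$

For $\lambda\asymp\kappa\asymp n^{-1}$, part (b) gives $d_2=(\alpha-\rho-1)/(2\alpha+2\rho)$ when $\alpha>\rho+1$. If the same tuning is applied to the averaged sum of squares, then $\gamma=0$, and $d_2=(2\alpha-1)/(4\alpha+4\rho)$ when $\alpha>1/2$.

### 3.3 Necessity of the trace condition

This subsection is not used to prove Theorem 3.1. Call model (1.1) *regular* if the following hold.

- The curves are i.i.d., with mean zero, $E\|X\|^2<\infty$ and injective covariance $\Sigma$.
- For some $L_0$ and all $f$, $E\langle X,f\rangle^4\le L_0\{E\langle X,f\rangle^2\}^2$, as in Yuan and Cai (2010).
- The errors are i.i.d. and independent of the curves, with mean zero and finite positive variance.

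**Proposition 3.3.** *A regular model satisfies Conditions A and B(ii). Take $\Gamma=\Sigma$ and fix any one $\beta\in L^2[0,1]$.*

*(a). Let $J_0$ be fixed and $J_1$ nondecreasing in $n$. Let $\lambda=\lambda_0n^{-\gamma}$ and $\kappa=\kappa_0n^{-\gamma}$, where $\lambda_0,\kappa_0>0$ and $\gamma\ge0$. If (1.2) holds, then Condition C holds with the same $d_1$ and $d_2$.*

*(b). Fix the sequences $J_0$ and $J_1$. If (1.2) holds for all positive sequences $\lambda,\kappa=O(n^{-1})$, then Condition C holds for every tuning, with the same $d_1$ and $d_2$.*

The converse also shows that the restriction $\alpha>1/2$ is unavoidable in this setting. Let $J_1$, $\lambda$ and $\kappa$ be as in Theorem 3.1. At level $J_1$ there are $m\asymp2^{J_1}$ orthonormal wavelets $\psi$ supported in $[0,1]$. Two applications of the Cauchy–Schwarz inequality give

$$
t_n\ge\sum_\psi\langle\psi,R\psi\rangle\ge\sum_\psi\frac1{Q(\psi)}\ge\frac{m^2}{n\operatorname{tr}\Sigma+(\lambda+\kappa)\,m\,2^{2\alpha J_1}} .
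$$

If $\alpha\le1/2$, then $n\le2^{2\alpha J_1}\le Cm$ for large $n$, so $t_n\ge c$. Thus (1.2) fails for $\alpha\le1/2$ in every regular model tuned as in Proposition 3.3(a).

## 4 Discussion

Under the hypotheses of Theorem 3.1, the rate follows from identity (3.2), a completion of the square and second-moment bounds. The wavelets enter its proof only through (2.1) and (2.2).

In the setting of Proposition 3.3, with $\alpha<M$, Theorem 3.1 covers every valid instance of the original theorem, with the same exponents. This comparison of scope does not derive Condition C directly from Conditions 1 and 2, and it makes no claim about instances outside that setting.

## Supplementary material

### S.1 Proof of Theorem 3.1

We bound the three objects in (3.2).

*Bias.* Let $\beta^*=\Psi^Tb^*_{\le J_1}$. By (2.1), (2.2) and $d>1$,

$$
\|\beta-\beta^*\|^2\le2^{-2\alpha J_1}|b^*|_\alpha^2=o(n^{-1}),\qquad P(\beta^*)\le(\lambda+\kappa)|b^*|_\alpha^2=O(1).
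$$

Consider the nonnegative quadratic function $F(f)=n\langle f-\beta,\Gamma(f-\beta)\rangle+P(f)$ on $V$. Since $\|\Gamma\|=O_p(1)$, we have $F(\beta^*)=O_p(1)$. Completing the square gives $F(f)=F(\tilde\beta)+Q(f-\tilde\beta)$. By (2.4), $\|\beta^*-\tilde\beta\|^2\le t_nF(\beta^*)$. Therefore

$$
\|\tilde\beta-\beta\|\le O_p(t_n^{1/2})+o(n^{-1/2}).
$$

*Noise.* By Condition A,

$$
E\{\|RZ\|^2\mid X_1,\dots,X_n\}\le\sigma^2n\operatorname{tr}(R\hat\Sigma R).
$$

In case (i), the right side equals $\sigma^2v_n$. In case (ii), its mean is at most $\sigma^2v_n$, because $E\hat\Sigma=(1-1/n)\Sigma$. Markov's inequality, applied conditionally in case (i), gives $\|RZ\|=O_p(t_n^{1/2})$.

*Design.* In case (i), $\Delta=0$. In case (ii),

$$
\Delta=\sum_{i=1}^n\{(RX_i)\otimes X_i-R\Sigma\}-\Big(\sum_{i=1}^nRX_i\Big)\otimes\bar X .
$$

The first sum has independent centered terms. Its expected squared Hilbert–Schmidt norm is therefore at most

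$$
nE\{\|RX\|^2\|X\|^2\}\le L\,nE\|RX\|^2=Lv_n.
$$

Here we applied B(ii) to $f=Re$ and summed over $e$ in an orthonormal basis. For the second term, $E\|\sum_iRX_i\|^2=v_n$ and $\|\bar X\|=O_p(1)$. Hence

$$
\|\Delta\|=O_p(v_n^{1/2}). \tag{S.1}
$$

By Condition C, $v_n\le t_n=o_p(1)$, so $\|\Delta\|\le1/2$ with probability tending to one. On that event, (3.2) gives

$$
\|\hat\beta-\beta\|\le2\|\tilde\beta-\beta\|+2\|RZ\|\le O_p(t_n^{1/2})+o(n^{-1/2}).\qquad\square
$$

### S.2 Proof of Proposition 2.1

(a). The operator $A^{-1}$ has at most $C2^{J_1}$ eigenvalues, each at most $2^{2\rho J_1}/(cn)$.

(b). Put $\tau=n^{-\gamma}$ and $u=(n/\tau)^{1/(2\alpha+2\rho)}\ge1$, so that $u^{2\rho}/n=u^{-2\alpha}/\tau$. For $f\in V$, let $b$ attain $P(f)$. Since $J_0$ is bounded, $P(f)\ge c\tau|b|_\alpha^2$. Then (2.5) gives

$$
\|f\|^2\le C\tau^{-1}u^{-2\alpha}Q(f).
$$

If $f$ is also orthogonal to $V_j$, then (2.1) gives

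$$
\|f\|^2\le\|f-\Psi^Tb_{\le j}\|^2\le C\tau^{-1}2^{-2\alpha j}Q(f).
$$

This orthogonality imposes at most $C2^j$ linear constraints. By the min–max principle, the $k$th largest eigenvalue of $A^{-1}$ is therefore at most $C\tau^{-1}\min(u^{-2\alpha},k^{-2\alpha})$. Summing over $k$ and using $2\alpha>1$, we obtain

$$
t_n\le C\tau^{-1}u^{1-2\alpha}=Cu^{2\rho+1}/n.\qquad\square
$$

### S.3 Proof of Proposition 3.3

Condition A is immediate. For any bounded operator $T$, expansion in an orthonormal basis and the Cauchy–Schwarz inequality give

$$
E\|TX\|^4\le L_0\{E\|TX\|^2\}^2. \tag{S.2}
$$

Taking $T=I$ and applying Cauchy–Schwarz again yields B(ii) with $L=L_0\operatorname{tr}\Sigma$. In particular (S.1) holds, since its proof used only B(ii).

*For any tuning, (1.2) implies $v_n=O(r_n^2)$.* Let $\varepsilon_i''$ be independent copies of the errors, independent of the data. Set $\varepsilon_i'=\varepsilon_i''$ if $\max(|\varepsilon_i|,|\varepsilon_i''|)\le h$, and $\varepsilon_i'=\varepsilon_i$ otherwise. By symmetry, $\varepsilon_i'$ has the same law as $\varepsilon_i$. The differences $\eta_i=\varepsilon_i-\varepsilon_i'$ are bounded and centered, and they have positive variance for a sufficiently large fixed $h$.

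Let $\hat\beta'$ be the estimator computed with the errors $\varepsilon_i'$. It also satisfies (1.2). Subtracting the two versions of (3.2) gives

$$
U:=\sum_i\eta_iRX_i=(I+\Delta)(\hat\beta-\hat\beta')+\bar\eta\sum_iRX_i .
$$

By (S.1), $r_n\to0$ and $\bar\eta=o_p(1)$,

$$
\|U\|\le O_p(r_n)+o_p(v_n^{1/2}). \tag{S.3}
$$

On the other hand, $E\|U\|^2=v_nE\eta_1^2>0$. Expanding the fourth moment and using (S.2),

$$
E\|U\|^4\le nE\|\eta_1RX_1\|^4+3\{E\|U\|^2\}^2\le Cv_n^2 .
$$

The Paley–Zygmund inequality states that $\Pr(W\ge EW/2)\ge(EW)^2/(4EW^2)$ for $W\ge0$ with $0<EW^2<\infty$. Applied to $W=\|U\|^2$, it gives $\Pr(\|U\|^2\ge cv_n)\ge c$. This contradicts (S.3) along any subsequence on which $v_n/r_n^2\to\infty$. Hence $v_n=O(r_n^2)$.

*Part (a).* We now show the dependence of $R$ and $Q$ on $n$. Fix $g\in L^2[0,1]$, and set

$$
q_n=\langle g,R_ng\rangle=\max_{f\in V_{J_1(n)}}\{2\langle g,f\rangle-Q_n(f)\},\qquad w_n=n\langle R_ng,\Sigma R_ng\rangle .
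$$

Let $\theta=2^{-\gamma}$. Every coefficient vector allowed at sample size $n$ is allowed at size $2n$, with its penalty multiplied by $\theta$. Thus

$$
Q_{2n}(f)\le\theta Q_n(f)+2n\langle f,\Sigma f\rangle,\qquad f\in V_{J_1(n)}.
$$

Insert $f=R_ng/\theta$ in the maximum that defines $q_{2n}$. Since $Q_n(R_ng)=q_n$, we obtain

$$
q_n\le\theta q_{2n}+2\theta^{-1}w_n. \tag{S.4}
$$

Next, $Q_m(f)\ge\langle f,(m\Sigma+\kappa_0m^{-\gamma}I)f\rangle$, so

$$
m^{-\gamma}q_m\le\langle g,(m^{1+\gamma}\Sigma+\kappa_0I)^{-1}g\rangle\longrightarrow0.
$$

The limit follows from dominated convergence in an eigenbasis of the injective operator $\Sigma$. Hence $\theta^lq_{2^ln}\to0$ as $l\to\infty$, and iterating (S.4) gives $q_n\le2\theta^{-1}\sum_{l\ge0}w_{2^ln}$. Summing over $g$ in an orthonormal basis,

$$
t_n\le2\theta^{-1}\sum_{l\ge0}v_{2^ln}\le C\sum_{l\ge0}r_{2^ln}^2\le Cr_n^2 .
$$

The last step uses $r_{2^ln}^2\le r_n^2\max\{2^{-l}(1+l)^{2d_1},\,2^{-2d_2l}\}$ for $n\ge2$.

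*Part (b).* Let $t_n^0$ be the trace of the inverse of $n\Pi\Sigma$ on $V$. This inverse exists because $\Sigma$ is positive and injective. Every tuning has $t_n\le t_n^0$. For fixed $n$, $v_n\to t_n^0$ as $\lambda=\kappa\downarrow0$. We can therefore choose $0<\lambda=\kappa\le n^{-1}$ with $v_n\ge t_n^0/2$. For this choice (1.2) gives $v_n=O(r_n^2)$, and so $t_n^0=O(r_n^2)$. $\square$

## References

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Advances in Neural Information Processing Systems* 26, 773–781.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 331–368.

Comte, F. and Johannes, J. (2012). Adaptive functional linear regression. *Annals of Statistics* 40, 2765–2797.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Annals of Statistics* 18, 1676–1695.

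Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics* 35, 70–91.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*. Springer.

Lin, S.-B., Guo, X. and Zhou, D.-X. (2017). Distributed learning with regularized least squares. *Journal of Machine Learning Research* 18(92), 1–31.

Luo, R. and Qi, X. (2021). Functional regression for densely observed data with novel regularization. *Journal of Computational and Graphical Statistics* 30, 220–235.

Mostafaiy, B. (2026). Spectral regularization in multiple functional linear regression. arXiv:2612.20763.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Natterer, F. (1984). Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Analysis* 18, 29–37.

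Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Annals of Statistics* 38, 3412–3444.
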